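# Is the Modality Gap Permanent or Transient? A Dynamical Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive multi-modal models embed images and texts in two clusters. The clusters differ by a nearly constant gap vector that is nearly orthogonal to both. Existing derivations of this geometry assume much of it: a direction of zero variance, parallel modalities, or softmax matrices that stay doubly stochastic throughout training. We derive it from the initialization alone. We study gradient flow on the exact CLIP loss on the sphere, at a fixed low temperature τ, started from two tight clusters. For any number of pairs and every dimension d ≥ 3, the softmax matrices become nearly doubly stochastic within unit time, and with high probability all pairs become matched. The local gaps then agree with a single vector that is orthogonal to both modalities, up to vanishing relative error. This state is metastable. The squared gap decreases by Θ(τ log t), the gap lasts for time exp(Θ(1/τ)), and then it closes completely. While it lasts, there is a range of noise levels at which retrieval is at chance with the gap and perfect without it.

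## 1. Introduction

CLIP [1] is trained to align images with their captions, yet its two modalities occupy separate regions of the sphere [2]. The separation is highly structured. Matched embeddings differ by roughly one common vector, and this vector is roughly orthogonal to the variation within each modality [3, 4]. Methods that close the gap after training rely on this structure.

Chowers, Naparstek, Barzelay and Weiss [5] proposed a two-stage explanation. First, when the modalities start as tight clusters, the gradient approximately shrinks their variance along the gap. Second, they argue that an orthogonal gap survives if this variance is exactly zero at some iteration and the softmax matrices are exactly doubly stochastic at all later iterations. Their simulations suggest that double stochasticity does set in approximately. They also show that the gap can vanish when it fails.

This leaves three questions. Why should the matrices become doubly stochastic? Does training reach the orthogonal geometry? Does it stay there?

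We answer all three for normalized embeddings at low temperature, with no assumption on the trajectory. From a random initialization in two clusters of radius ε, training passes through the following stages.

| Time | State |
|---|---|
| $1\le t\le e^{c/\tau}$ | The softmax matrices are doubly stochastic up to $O(\varepsilon+\sqrt\tau)$. |
| $t\ge\tau^{-C}$ | Every pair is matched. |
| in addition $\varepsilon^2\ll\tau\log t\ll1$ | The local gaps agree and are orthogonal to both modalities. The squared gap has decreased by $\Theta(\tau\log t)$. |
| $t\ge e^{3/\tau}$ | Every local gap is negligible and tends to zero. |

The required smallness of ε and τ is polynomial in the problem size. Persistence of the gap also holds for arbitrary encoders whose tangent kernel stays well conditioned. Section 3 states the results with proof sketches, and Appendix A gives complete proofs.

## 2. Related Work

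Liang et al. [2] identified the gap and the "cone effect", by which random encoders start in two narrow cones. Shi et al. [6] attributed the gap to local minima on the basis of experiments. Zhang et al. [4] explained orthogonality by dimensional collapse, using an equal-marginals assumption that [5] made explicit as double stochasticity. Yaras et al. [7] proved a lower bound $\Omega(1/\log^2t)$ on the gap under a learned temperature. They build parallel modalities into the parametrization and assume a positive margin at all times. Our temperature is fixed, and both properties are conclusions.

A different line of work relates the gap to the objective and the data. It includes zero-loss configurations of the sigmoid loss [8], population energies with incompatible conditionals [9], and irreducible matching error [10]. Our pairs are noiseless, so initialization and dynamics are the only causes present.

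Several of our tools are borrowed. Bounding path length by a gradient inequality is the method of Łojasiewicz and Kurdyka [11]. Showing that the stuck region near a saddle is thin, by coupling two trajectories, follows Jin et al. [12]. Geshkovski et al. [13] proved exponentially long metastability for self-attention on the sphere and related it to [14]. Growth like $\sqrt{\log t}$ is familiar from two-homogeneous classifiers [15]. Doubly stochastic couplings appear in the optimal transport view of contrastive learning [16].

## 3. Theory

### 3.1. Notation and Definitions

A configuration is $Z=(x_1,\dots,x_N,y_1,\dots,y_N)\in\mathcal M=(S^{d-1})^{2N}$, with $N\ge2$. The modality means are $\mu_x,\mu_y$. The local gaps are $g_i=x_i-y_i$ and the global gap is $g=\mu_x-\mu_y$.

Put $\beta=1/\tau$ and $k_{ij}=\langle x_i,y_j\rangle$. The softmax matrices and the loss are

$$Q^x_{ij}=\frac{e^{\beta k_{ij}}}{\sum_m e^{\beta k_{im}}},\qquad Q^y_{ij}=\frac{e^{\beta k_{ij}}}{\sum_m e^{\beta k_{mj}}},\qquad L=-\frac12\sum_i\left(\log Q^x_{ii}+\log Q^y_{ii}\right).$$

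Using squared distances, as in [5], only rescales τ by 2. Following [5], let $S^x_i=\sum_jQ^y_{ij}$ and $S^y_j=\sum_iQ^x_{ij}$.

Set $\Pi=(Q^x+Q^y)/2$ and $A=I-\Pi$. The row and column sums of $A$ are $r_i=(1-S_i^x)/2$ and $s_j=(1-S^y_j)/2$, and $\sum r_i=\sum s_j=0$. The *imbalance*

$$\delta=\sum_i(|r_i|+|s_i|)$$

vanishes exactly when both softmax matrices are doubly stochastic.

Let $F=-\operatorname{grad}(\tau L)$ on $\mathcal M$. *Free embeddings* follow $\dot Z=F(Z)$, that is,

$$\dot x_i=\sum_jA_{ij}y_j-\lambda_ix_i,\qquad \dot y_j=\sum_iA_{ij}x_i-\nu_jy_j,\tag{1}$$

where $\lambda_i=\sum_jA_{ij}k_{ij}$ and $\nu_j=\sum_iA_{ij}k_{ij}$. Training the weights of two encoders gives instead

$$\dot Z=\Theta(t)F(Z),\tag{2}$$

where the tangent kernel $\Theta(t)$ is a symmetric operator on the tangent space. In (2) we assume that its spectrum lies in $[\theta,1/\theta]$. Equation (1) is the case $\theta=1$.

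Fix unit vectors $a,b$ at an angle $\alpha\in(0,\pi)$, and let

$$\mathcal C(\rho)=\{Z:\ |x_i-a|\le\rho,\ |y_i-b|\le\rho\ \text{ for all } i\}.$$

**Constants.** The letter $C$ denotes a quantity bounded by an absolute power of $Nd/(\theta\sin\alpha)$, and $c$ denotes the reciprocal of such a quantity. They may change from line to line, and $O(\cdot)$ hides a factor $C$. None of them depends on τ, ε or $t$.

In Theorems 3.1–3.3 we assume that $Z(0)\in\mathcal C(\varepsilon)$, $\varepsilon\le\varepsilon_0$ and $\tau\le\tau_0$, and we write

$$T=e^{c_0/\tau},\qquad \rho_0=\varepsilon+\sqrt\tau,\qquad \rho(t)=\varepsilon+\sqrt{\tau\log(e+t)} .$$

Here $c_0,\varepsilon_0,\tau_0$ are sufficiently small constants of type $c$, chosen in this order.

### 3.2. Why Does an Orthogonal Gap Form?

When the clusters are apart, moving $x_i$ towards the other cluster raises its whole row of logits by nearly the same amount. This is a row scaling, as in Sinkhorn's algorithm, and the force driving it is $r_i$. So the gap itself provides a fast way to balance the softmax matrices. The first theorem holds for every initialization in the two clusters.

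**Theorem 3.1.** *Under (2), the following hold.*

*(a) For $t\le T$, $\int_0^t|\dot Z|\le C\rho(t)$. In particular $Z(t)\in\mathcal C(C\rho(t))$ and $|g(t)|\ge|g(0)|/2$.*

*(b) $\int_1^T\delta^2\,dt\le C\rho_0^2$.*

*(c) For $1\le t\le T$ and all $i,j$,*
$$|\langle x_i-x_j,g\rangle|+|\langle y_i-y_j,g\rangle|\le C\rho(t)^2 .$$

*Proof Sketch.* In the presence of a gap, the gradient controls both the imbalance and every repulsive force. A point with small gradient therefore consists of separated groups of nearly identical pairs. This gives a gradient inequality with an extra factor $\sqrt{\log}$, which integrates to (a). See Appendices A.1 and A.2. ∎

For free embeddings, the local gaps also agree and the global gap obeys a simple law. Let $V=\frac1N\sum_i|x_i-\mu_x|^2$.

**Theorem 3.2.** *Under (1), for $1\le t\le T$,*

$$\delta\le C\rho_0,\qquad \max_i|g_i-g|\le C\big(\rho_0+\rho(t)^{3/2}\big),$$

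$$|g(t)|^2=(1-V(t))\,|g(0)|^2+O\big(\rho_0^2+\rho(t)^3\big).$$

*Proof Sketch.* The loss is convex in $k$ and invariant under transposition. As a result, the disagreement between local gaps can grow only through error terms whose integral is controlled by the path length. See Appendix A.3. ∎

These bounds show orthogonality only if distances within a modality are much larger than $\rho^2$. This cannot hold for every initialization, since two identical pairs remain identical forever. It does hold with high probability.

**Theorem 3.3.** *Let $d\ge3$. Let $Z(0)\in\mathcal C(\varepsilon)$ be random, with density at most $e^\beta$ relative to the uniform probability measure on $\mathcal M$. There is $T_0\le\beta^C<T$ such that, with probability at least $1-e^{-\beta}$, the flow (1) satisfies*

$$L\le \frac Ct,\qquad k_{ii}-\max(k_{ij},k_{ji})\ge\frac{\tau\log t}2,\qquad |x_i-x_j|,\ |y_i-y_j|\ge\frac{c\,\tau\log t}{\rho(t)}$$

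*for all $t\in[T_0,T]$ and $i\ne j$.*

*Proof Sketch.* On one of a few long time intervals the gradient is tiny. Unless all pairs are matched by then, the trajectory spends that interval near saddles. The set of points that do so is exponentially thin. See Appendix A.4. ∎

Independent uniform points in the two caps have joint density at most $(3/\varepsilon)^{2Nd}$. So every radius from $3e^{-\beta/(2Nd)}$ to $\varepsilon_0$ is allowed.

Two of the hypotheses are necessary:

- For $d=2$, inequality (10) below shows that the margins cannot be reached inside the cones.
- For fixed $d$, $1/\tau$ must grow polynomially in $N$. Margins of size τ force the midpoints $(x_i+y_i)/2$ to be $\sqrt\tau$-separated, so $N\le(3/\sqrt\tau)^d$.

### 3.3. How Long Does the Gap Last?

The state just described has tiny loss and tiny gradient, so it looks like a limit of training. The next theorem shows that it is not. It requires no cone condition.

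**Theorem 3.4.** *Let $N,d\ge2$ and $\tau\le1$. Suppose a solution of (1) has $L(t_0)\le\tau^2/10$. Put $t_1=t_0+4\beta^2e^{2\beta}$. Then for all $t\ge t_1$,*

$$\sum_i|x_i-y_i|^2\le2N\exp\Big(-\frac\tau2e^{-2\beta}(t-t_1)\Big).$$

*Proof Sketch.* A minimum principle makes every $k_{ii}$ nonnegative. After that, $\sum|g_i|^2$ is a strict Lyapunov function. See Appendix A.5. ∎

Together the four theorems describe the gap from formation to closure.

**Corollary 3.5.** *In the setting of Theorem 3.3, fix $N,d,\alpha$ and let $\tau\to0$. Let ε and $t\ge T_0$ vary so that $R=\sqrt{\tau\log t}$ satisfies $\varepsilon\ll R\ll1$. With probability at least $1-e^{-1/\tau}$, at time $t$:*

1. *Every pair is matched, and all distances between distinct points of a modality are $\Theta(R)$.*
2. *For $i\ne j$, $\cos(x_i-x_j,g)$ and $\cos(y_i-y_j,g)$ are $O(R)$.*
3. *$\max_i|g_i-g|=o(R)$.*
4. *$|g(0)|^2-|g(t)|^2=\Theta(\tau\log t)$.*

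*On the same event, the gap first halves at a time between $e^{c_0/\tau}$ and $e^{3/\tau}$, and every $g_i$ tends to zero as training continues.*

Items 2 and 3 are the global orthogonality and the equality of local gaps described in [4, 5], up to vanishing relative error.

### 3.4. The Learned Gap Decreases Robustness

As in [5], robustness is the probability that noise added to the $x_j$ leaves the Euclidean nearest neighbor of a query $y_i$ unchanged. That paper argues that, under an orthogonality assumption, closing the gap improves robustness. We can now quantify the improvement for the embeddings that training produces.

**Corollary 3.6.** *On the event of Corollary 3.5, add independent $\mathcal N(0,\sigma^2I)$ noise to the $x_j$, where $R^2\ll\sigma\ll R$. Then robustness tends to $1/N$. The translation $x_j\mapsto x_j-g$ preserves the clean nearest neighbor of every $y_i$ for small τ, and after it robustness tends to $1$.*

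The proofs of both corollaries are in Appendix A.6.

## 4. Discussion

At low temperature, tight initial clusters are enough to produce the observed geometry of the gap. Approximate double stochasticity is a consequence of the gap and need not be assumed. For noiseless pairs on the sphere, the resulting state is a plateau of exponential length. The convergence argument in [5] uses the unprojected gradient. Theorem 3.4 shows that normalization changes its conclusion at very long times.

We did not optimize the polynomial thresholds, and they do not reach the dataset sizes used in practice. Theorems 3.1–3.3 exclude antipodal cluster centers, which some simulations in [5] use. Learned temperatures, mini-batches, discrete steps and noisy pairs are not treated.

## References

[1] A. Radford et al. Learning transferable visual models from natural language supervision. ICML 2021.

[2] W. Liang, Y. Zhang, Y. Kwon, S. Yeung, J. Zou. Mind the gap: understanding the modality gap in multi-modal contrastive representation learning. NeurIPS 2022.

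[3] Y. Zhang et al. Diagnosing and rectifying vision models using language. ICLR 2023.

[4] Y. Zhang, E. Sui, S. Yeung-Levy. Connect, collapse, corrupt: learning cross-modal tasks with uni-modal data. ICLR 2024.

[5] R. Chowers, O. Naparstek, U. Barzelay, Y. Weiss. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080.

[6] P. Shi, M. Welle, M. Björkman, D. Kragic. Towards understanding the modality gap in CLIP. ICLR 2023 workshop.

[7] C. Yaras, S. Chen, P. Wang, Q. Qu. Explaining and mitigating the modality gap in contrastive multimodal learning. arXiv:2412.07909.

[8] K. Bangachev, G. Bresler, I. Noman, Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. arXiv:2509.18552.

[9] Y. Cai, Z. Zhang, Y. Liu, J. Q. Shi. The geometric mechanics of contrastive representation learning. arXiv:2601.19597.

[10] F. Mager, H. Nassar, L. K. Hansen. On the modality gap and the contrastive loss in multi-modal representation learning. arXiv:2607.10698.

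[11] K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier, 1998.

[12] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.

[13] B. Geshkovski, H. Koubbi, Y. Polyanskiy, P. Rigollet. Dynamic metastability in the self-attention model. arXiv:2410.06833.

[14] F. Otto, M. Reznikoff. Slow motion of gradient flows. J. Differential Equations, 2007.

[15] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.

[16] L. Shi et al. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. ICML 2023.

## A. Theorem Proofs

Capital letters $X,Y,U,V,W$ denote the matrices with rows $x_i,y_i,u_i,v_i,w_i$. Matrix inner products are Frobenius. Define

$$J=|F|,\qquad\gamma=\sqrt\beta J,\qquad d_{ij}=|x_i-x_j|+|y_i-y_j|,\qquad D=\sum_{i,j}\Pi_{ij}d_{ij}.$$

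We always have $J\le C$. Along (2), $-\dot L\ge\theta\gamma^2$ and $|\dot Z|\le J/\theta$.

Let $E=\operatorname{span}(a,b)$. Write $x_i=\xi_i+u_i$ and $y_i=\zeta_i+v_i$, with $\xi_i,\zeta_i\in E$ and $u_i,v_i\in E^\perp$. We fix a small constant $\rho_*$ of type $c$ before choosing $c_0,\varepsilon_0,\tau_0$. On $\mathcal C(\rho_*)$,

$$|k_{ij}|\le k_*:=|\cos\alpha|+2\rho_*\le1-c.$$

For any vectors $w_i$, direct expansion gives

$$(AW)_i=r_iw_i+\sum_j\Pi_{ij}(w_i-w_j),\tag{3}$$

$$\langle A,WW^\top\rangle=\frac12\sum_{i,j}\Pi_{ij}|w_i-w_j|^2+\frac12\sum_i(r_i+s_i)|w_i|^2.\tag{4}$$

As a function of the matrix $k$, the loss is convex, has gradient $-\beta A$, and satisfies $L(k^\top)=L(k)$. Hence

$$\langle A,k-k^\top\rangle\le0.\tag{5}$$

Let $H$ be the Riemannian Hessian of $\tau L$. For a tangent vector $w=(p,q)$, put $m_{ij}=\langle p_i,y_j\rangle+\langle x_i,q_j\rangle$. Differentiating twice along a geodesic gives

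$$\langle w,Hw\rangle=\langle w,Bw\rangle-2\sum_{i,j}A_{ij}\langle p_i,q_j\rangle+\sum_i(\lambda_i|p_i|^2+\nu_i|q_i|^2),\tag{6}$$

where

$$0\le\langle w,Bw\rangle=\frac\beta2\Big[\sum_i\operatorname{Var}_{j\sim Q^x_{i\cdot}}m_{ij}+\sum_j\operatorname{Var}_{i\sim Q^y_{\cdot j}}m_{ij}\Big]\le\beta\sum_{i,j}\Pi_{ij}m_{ij}^2 .$$

Thus $-C\preceq H\preceq C\beta$. Under (1) this gives $\frac{d}{dt}J^2\le CJ^2$. Apply Grönwall's inequality over a preceding interval of length $1/C$, and use $J^2=-\tau\dot L$, to get

$$J(t)^2\le C\tau\big(L(t-\tfrac12)-L(t)\big).\tag{7}$$

### A.1. The Gradient in the Presence of a Gap

**Lemma A.1.** *On $\mathcal C(\rho_*)$, each of $\delta$, $D$, $|AX|$, $|AY|$, $|A^\top X|$, $|\lambda_i|$, $|\nu_i|$ is at most $CJ$.*

*Proof.* Let $\Gamma=\delta+D$. By (3) and its transposed version, all the listed quantities are at most $C\Gamma$. It suffices to show $\Gamma\le CJ$.

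The projection of $y_i$ onto $x_i^\perp$ has length at least $c$. Projecting (3) with $W=Y$, and arguing symmetrically for $s_j$, gives

$$\delta\le C(J+D).\tag{8}$$

If $\delta>1/4$, then $D\le C\rho_*$ and (8) give $J\ge c$. This suffices because $\Gamma\le C$. So assume $\delta\le1/4$. Then all $S_i^x,S_j^y$ lie in $[1/2,3/2]$.

*Components in $E^\perp$.* By (1) and (3),

$$\Big|\sum_j\Pi_{ij}(v_i-v_j)\Big|\le J+C\rho_*\Gamma .$$

Fix $m$ and let $\varphi_i=|v_i-v_m|$. Let $\omega_i=(v_i-v_m)/\varphi_i$, with $\omega_i=0$ if $\varphi_i=0$. Then

$$\sum_{i,j}\Pi_{ij}\big[\varphi_j-\varphi_i-\langle\omega_i,v_j-v_i\rangle\big]=\sum_i(r_i-s_i)\varphi_i+\sum_i\Big\langle\omega_i,\sum_j\Pi_{ij}(v_i-v_j)\Big\rangle .$$

Each bracket is nonnegative by convexity of the norm, and for $i=m$ it equals $|v_j-v_m|$. The right side is at most $CJ+C\rho_*\Gamma$. Sum over $m$, and repeat the argument with $u$ and $\Pi^\top$. This gives

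$$D^\perp:=\sum_{i,j}\Pi_{ij}(|u_i-u_j|+|v_i-v_j|)\le CJ+C\rho_*\Gamma.\tag{9}$$

*Components in $E$.* We have $S^x_i=\sum_mQ^y_{jm}e^{\beta\langle x_i-x_j,y_m\rangle}$. So $\tau\log(S^x_i/S^x_j)$ lies between the smallest and the largest of the numbers $\langle x_i-x_j,y_m\rangle$. Therefore

$$|\langle x_i-x_j,b\rangle|\le\rho_*|x_i-x_j|+C\tau\delta .$$

Also $|\langle x_i-x_j,a\rangle|\le\rho_*|x_i-x_j|$, since $x_i-x_j\perp x_i+x_j$. These two bounds control $|\xi_i-\xi_j|$. For small $\rho_*$ they yield

$$|x_i-x_j|\le2|u_i-u_j|+C\tau\delta.\tag{10}$$

The same holds for $y$, so $D\le2D^\perp+C\tau\delta$. With (8) and (9) we obtain $\Gamma\le CJ+C(\rho_*+\tau)\Gamma$. Here $C$ does not depend on $\rho_*$, so the last term can be absorbed. ∎

**Lemma A.2.** *If $Z\in\mathcal C(\rho)$, $\rho\le\rho_*$ and $\delta\le1/4$, then*

$$Q^x_{jj},\ Q^y_{jj}\ge\frac1{2N^2}\exp\big(-C\beta\min(J,\rho)^2\big).$$

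*Everywhere on $\mathcal C(\rho_*)$, $L\le C(1+\gamma^2)$.*

*Proof.* Choose $i,m$ with $Q^x_{ij}\ge1/(2N)$ and $Q^x_{jm}\ge1/N$. By Lemma A.1, $d_{ij},d_{jm}\le C\min(J,\rho)$. Now use

$$Q^x_{jj}\ge Q^x_{jj}Q^x_{im}=Q^x_{ij}Q^x_{jm}\,e^{\beta\langle x_j-x_i,\,y_j-y_m\rangle}.$$

The bound for $Q^y$ is symmetric, and the bound on $L$ follows when $\delta\le1/4$. If $\delta>1/4$, then $J\ge c$ and $L\le C\beta\le C\gamma^2$. ∎

Call a point of $\mathcal C(\rho_*)$ *quiet* if $\gamma\le\gamma_0$, where $\gamma_0$ is a small constant of type $c$. At a quiet point put

$$\eta=\frac{\gamma}{\sqrt{\log(1/\gamma)}}+J\le2\gamma,$$

with $\eta=0$ if $\gamma=0$.

**Lemma A.3.** *At a quiet point there is a unique partition $\mathcal P$ of the indices such that $d_{ij}\le CJ<\sqrt\tau/2$ within blocks and $d_{ij}>\sqrt\tau$ across blocks. Let $\Pi_0$ be the matrix that averages within blocks, and let $L_{\mathcal P}=\sum_{I\in\mathcal P}|I|\log|I|$. Then*

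$$Q^x=\Pi_0+O(\eta),\qquad Q^y=\Pi_0+O(\eta),\qquad L=L_{\mathcal P}+O(\eta).$$

*Proof.* By Lemmas A.1 and A.2, the diagonal entries of $Q^x$ and $Q^y$ are at least $c$. Let $z=\sqrt\beta\,d_{ij}$. The identity

$$Q^x_{ij}Q^x_{ji}=Q^x_{ii}Q^x_{jj}e^{-\beta\langle x_i-x_j,y_i-y_j\rangle}$$

and Lemma A.1 give

$$cze^{-z^2}\le(\Pi_{ij}+\Pi_{ji})z\le C\gamma .$$

If $z\le1$, then $z\le C\gamma<1/2$. If $z>1$, then $z^2\ge\frac12\log(1/\gamma)$, so $\Pi_{ij}\le C\eta$. By the triangle inequality, $z\le1$ is an equivalence relation. It defines $\mathcal P$.

For $i,i',j,j'$ in one block $I$, the ratios $Q^x_{ij}/Q^x_{ij'}$ and $Q^x_{i'j}/Q^x_{i'j'}$ differ by a factor $e^{O(\gamma^2)}$. Each row indexed by $I$ has mass $1-O(\eta)$ on $I$. So these rows agree up to $O(\eta+\gamma^2)=O(\eta)$. Each column sums to $1+O(J)$, and hence $Q^x_{ij}=1/|I|+O(\eta)$ for $i,j\in I$. The same argument applies to $Q^y$, and the estimate for $L$ follows. ∎

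**Lemma A.4.** *Suppose a solution of (2) stays in $\mathcal C(\rho_*)$. Any increasing sequence of quiet times whose consecutive partitions differ has length at most $C$.*

*Proof.* Between two consecutive such times, some $z=\sqrt\beta\,d_{ij}$ crosses the interval $[1/2,1]$. While $z$ is in this interval, $\gamma>\gamma_0$ by Lemma A.3. Then $-\dot L\ge\theta\gamma_0\gamma\ge c|\dot z|$, so each crossing lowers $L$ by at least $c$. At the first quiet time, $L\le C$. ∎

### A.2. Proof of Theorem 3.1

Let $t_*$ be the minimum of $T$ and the exit time from $\mathcal C(\rho_*)$. We work on $[0,t_*]$.

**Initial phase.** Initially $\tau L\le C(\tau+\varepsilon)$. While $\delta>1/4$ we have $J\ge c$, so $\tau L$ falls at rate at least $c$. The speed is at most $C$. Hence $\delta\le1/4$ at some time $\bar t\le C(\tau+\varepsilon)<\min(t_*,1/2)$, and the path up to $\bar t$ has length at most $C(\tau+\varepsilon)$. Lemma A.2 and monotonicity of $L$ give

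$$\tau L(t)\le C\rho_0^2\qquad(t\ge\bar t).\tag{11}$$

**Gradient inequality.** Let $\mathcal V$ consist of $0$ and the values $L_{\mathcal P}$ of the partitions visited at quiet times. By Lemma A.4, $|\mathcal V|\le C$. Put $\Delta=\operatorname{dist}(L,\mathcal V)\le L$ and

$$\psi(\Delta)=\begin{cases}\Delta\sqrt{\log(e/\Delta)},&\Delta\le1,\\ \sqrt\Delta,&\Delta\ge1.\end{cases}$$

We claim that

$$\gamma\ge c\,\psi(\Delta)\qquad\text{whenever }\Delta\ge e^{-\beta}.\tag{12}$$

Since $\psi(\Delta)\le\sqrt\Delta$, this is clear if $\gamma\ge\sqrt\Delta$. If $\gamma>\gamma_0$, it follows from $\Delta\le L\le C\gamma^2$. In the remaining case Lemma A.3 gives

$$\Delta\le C\gamma\big(\log(1/\gamma)^{-1/2}+\beta^{-1/2}\big)\le1 .$$

Both $\log(1/\gamma)$ and $\beta$ are then at least $\frac13\log(e/\Delta)$. This proves (12).

**Path length.** Fix $t\in[\bar t,t_*]$ and let $h=1/(e+t)\ge e^{-\beta}$. On the part of $[\bar t,t]$ where $\Delta\ge h$,

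$$J=\sqrt\tau\,\gamma\le C\sqrt\tau\,\frac{-\dot L}{\psi(\Delta)}.$$

Since $L$ is monotone, this part contributes to $\int J$ at most

$$C\sqrt\tau\,|\mathcal V|\int_h^{1+L(\bar t)}\frac{d\Delta}{\psi(\Delta)}\le C\sqrt\tau\Big(\sqrt{\log(e/h)}+\sqrt{1+L(\bar t)}\Big)\le C\rho(t).$$

On the part where $\Delta<h$, the loss falls by at most $2|\mathcal V|h$ in total. So $\int J^2\le C\tau h$ there, and Cauchy–Schwarz gives $\int J\le C\sqrt{\tau ht}\le C\sqrt\tau$. Altogether,

$$\int_0^tJ\le C\rho(t).\tag{13}$$

For small $c_0,\varepsilon_0,\tau_0$, this keeps $Z$ in $\mathcal C(\rho_*/2)$, so $t_*=T$. Since $|g(0)|\ge c$, part (a) follows.

**Imbalance.** By Lemma A.1 and (11), $\int_1^T\delta^2\le C\int_1^TJ^2\le C\tau L(1)\le C\rho_0^2$. This is (b).

**Orthogonality.** Let $t\ge1$ and $\rho=\rho(t)$. Since $Q^y_{ii}\ge e^{-2L}$ and $Q^y_{ji}\le1$,

$$\langle x_j-x_i,y_i\rangle\le2\tau L\le C\rho_0^2 .$$

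As $y_i=b+O(\rho)$, we get $\langle x_j-x_i,b\rangle\le C\rho^2$. Exchanging $i$ and $j$ bounds the absolute value. Also $|\langle x_i-x_j,a\rangle|\le C\rho^2$, because $x_i-x_j\perp x_i+x_j$. With the symmetric argument for $y$,

$$|\xi_i-\xi_j|+|\zeta_i-\zeta_j|\le C\rho^2.\tag{14}$$

The means are $a+O(\rho)$ and $b+O(\rho)$. So every difference within a modality has inner product $O(\rho^2)$ with each of $\mu_x$ and $\mu_y$. This proves (c). ∎

### A.3. Proof of Theorem 3.2

By Lemma A.1, (7) and (11), $\delta\le CJ\le C\rho_0$ on $[1,T]$.

**Local gaps.** Let $W=U-V$. By (1) and Lemma A.1,

$$\frac12\frac d{dt}|W|^2=-\langle A,WW^\top\rangle+\langle A,UV^\top-VU^\top\rangle+O(J\rho^2).$$

The first term is at most $CJ\rho^2$ by (4). For the second, write $UV^\top=k-\xi\zeta^\top$. Since $\sum s_j=0$, Lemma A.1 and (14) give

$$\langle A,\xi\zeta^\top\rangle=\sum_i\langle\xi_i-\xi_1,(A\zeta)_i\rangle+\Big\langle\xi_1,\sum_js_j(\zeta_j-\zeta_1)\Big\rangle=O(J\rho^2).$$

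Likewise $\langle A,\zeta\xi^\top\rangle=O(J\rho^2)$. By (5), the second term is therefore also at most $CJ\rho^2$.

Now integrate from time $1$, where $|W|\le C\rho_0$. By (13), $|W(t)|^2\le C(\rho_0^2+\rho(t)^3)$. The component of $g_i-g_j$ in $E^\perp$ is $w_i-w_j$, and its component in $E$ is $O(\rho^2)$ by (14). Averaging over $j$ proves the bound on $g_i-g$.

**Global gap.** Put $\bar\lambda=\frac1N\sum\lambda_i=\frac1N\sum\nu_i$. Averaging (1) gives

$$\dot\mu_x=-\bar\lambda\mu_x+\frac1N\sum_i\big[s_i(y_i-\mu_y)-\lambda_i(x_i-\mu_x)\big].$$

The equation for $\mu_y$ is analogous, with the same $\bar\lambda$. For $t\ge1$, the sum has inner product $O(J\rho^2)$ with either mean. For $t\le1$, it has size $O(J\rho_0)$.

The $\bar\lambda$ terms cancel in the derivative of $|g|^2/|\mu_x|^2$. By (13), this ratio changes by $O(\rho_0^2+\rho(t)^3)$ on $[0,t]$. Finally, the variance in the statement equals $1-|\mu_x|^2$, and initially it is at most $\varepsilon^2$. ∎

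### A.4. Proof of Theorem 3.3

**Lemma A.5.** *Let $d\ge3$ and $u>0$, and let $\mathcal P$ have a block of size at least two. Let $\mathcal S$ be the set of points whose trajectory under (1), throughout $[0,u]$, stays in $\mathcal C(\rho_*)$, has $J\le\beta^{-10}$, and has partition $\mathcal P$. Then $\mathcal S$ has uniform measure at most $\beta^Ce^{-u/2}$.*

*Proof.* **The unstable subspace.** Consider a point $Z$ on such a trajectory. Let $\bar x_i,\bar y_i$ be the embeddings of the first index in the block of $i$. Let $E_i=\operatorname{span}(\bar x_i,\bar y_i)$ and $A_0=I-\Pi_0$. Define

$$\mathcal U(Z)=\{(p,p):\ p_i\perp E_i,\ A_0p=p\}\subset\mathbb R^{2Nd}.$$

This subspace is nonzero by the assumptions on $d$ and $\mathcal P$. The orthogonal projection $P=P(Z)$ onto it is $C$-Lipschitz in $Z$.

Extend $H$ and $B$ by zero on the normal space. For $w=(p,q)$, let $\hat p_i$ be the projection of $(A_0p)_i$ onto $\bar x_i^\perp$, and let $\hat q_i$ be the projection of $(A_0q)_i$ onto $\bar y_i^\perp$. Let $G$ be the symmetric operator with $\langle w,Gw\rangle=2\sum_i\langle\hat p_i,\hat q_i\rangle$. By (6) and Lemmas A.1 and A.3,

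$$H=B-G+O(\tau).$$

We record three facts.

- On $\mathcal U$, $G$ is the identity. In particular $G$ commutes with $P$.
- For $w\perp\mathcal U$, $\langle w,Gw\rangle\le k_*|w|^2$. Indeed, the $E_i^\perp$ components of $\hat p_i$ and $\hat q_i$ are opposite. Their $E_i$ components lie on two lines whose cosine has absolute value $|\langle\bar x_i,\bar y_i\rangle|\le k_*$.
- $\|BP\|=O(\tau)$. A unit vector $w\in\mathcal U$ is within $CJ$ of its tangent projection, for which $|m_{ij}|\le C(d_{ij}+J)$. Lemma A.1 gives $\langle w,Bw\rangle\le C\beta J$. Hence $|Bw|^2\le\|B\|\langle w,Bw\rangle\le C\beta^{-8}$.

**Two trajectories.** Let $Z(t)$ and $\tilde Z(t)$ both start in $\mathcal S$. Put $w=\tilde Z-Z$, and suppose $|w(0)|<\beta^{-3}$.

Formula (1) extends $F$ to the product of unit balls, with first derivative $O(\beta)$ and second derivative $O(\beta^2)$. The normal component of $w$ is $O(|w|^2)$. On tangent vectors, $DF=-H+O(J)$, the error being its normal component. So, while $|w|\le\beta^{-3}$,

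$$\dot w=(G-B)w+O(\tau|w|).$$

Let $\Phi=|Pw|^2-|w-Pw|^2$. Use the three facts, together with $B\succeq0$ and $\|\dot P\|\le CJ$. They give

$$\tfrac12\dot\Phi\ge|Pw|^2-k_*|w-Pw|^2-C\tau|w|^2=\tfrac{1+k_*}2\Phi+\big(\tfrac{1-k_*}2-C\tau\big)|w|^2 .$$

Thus $\dot\Phi\ge\Phi$ whenever $\Phi>0$.

On both trajectories the blocks have diameter $O(\beta^{-10})$, so $|Pw|\le C\beta^{-10}$. While $\Phi>0$ we have $|w|\le\sqrt2|Pw|<\beta^{-3}/2$. So if $\Phi(0)>0$, the differential inequality holds on all of $[0,u]$, and $e^u\Phi(0)\le\Phi(u)\le1$. In every case,

$$\Phi(0)\le e^{-u}.\tag{15}$$

**Volume.** Cover $\mathcal S$ by at most $\beta^C$ balls of radius $\beta^{-4}$ with centers in $\mathcal S$. In a ball with center $z_0$, use orthogonal projection onto $T_{z_0}\mathcal M$ as a chart. Choose a unit vector $e_0\in\mathcal U(z_0)$.

Suppose two distinct points of $\mathcal S$ in this ball project onto one line parallel to the projection of $e_0$. Their difference satisfies $w/|w|=\pm e_0+O(\tau)$, so $\Phi(0)\ge|w|^2/2$. By (15), $|w|\le\sqrt2e^{-u/2}$.

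Fubini's theorem now bounds the measure of $\mathcal S$ in each ball by $\beta^Ce^{-u/2}$. The factor $\beta^C$ absorbs the distortion of the chart and the normalization of the measure. Summing over the balls proves the lemma. ∎

*Proof of the theorem.* Let $t_m=\beta^{40+2m}$ for $0\le m\le C$. All these times are below $T/2$ when $\tau\le\tau_0$.

Since $\int_0^\infty J^2\le\tau L(0)\le C$, there is $t_m'\in[t_m/2,t_m-1]$ with $J(t'_m)\le C\beta^{-20}$. These times are quiet. By Lemma A.4, for some $m\le C$ the times $t'_m$ and $t'_{m+2}$ have the same partition. Lemma A.3 then gives

$$L(t'_m)-L(t'_{m+2})\le C\beta^{-39/2}.$$

By (7), $J\le\beta^{-10}$ throughout $[t_m,t_{m+1}]$. By continuity, the partition is constant on this interval.

If this partition has a nontrivial block, then $Z(t_m)$ lies in a set $\mathcal S$ of Lemma A.5 with $u=(\beta^2-1)t_m$. Since $\operatorname{div}F=-\operatorname{tr}H\ge-C\beta$, Liouville's formula bounds the density of $Z(t_m)$ by $e^{\beta+C\beta t_m}$. A union bound over $m$ and all partitions shows that this case has probability at most

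$$\sum_{m\le C}N^N\beta^C\exp\Big(\beta+C\beta t_m-\tfrac12(\beta^2-1)t_m\Big)\le e^{-\beta}.$$

Otherwise all blocks are singletons, so $L(t_m)\le C\beta^{-9}$. A nontrivial partition has $L_{\mathcal P}\ge2\log2$, so every later quiet time has only singleton blocks. Hence $L\le C\gamma$ at those times. At non-quiet times this inequality is trivial. Therefore

$$\dot L=-\gamma^2\le-cL^2\quad\text{on }[t_m,T].$$

Taking $T_0=2\max_mt_m$ gives $L\le C/t$ on $[T_0,T]$.

For $i\neq j$ we then have $Q^x_{ij}/Q^x_{ii}\le e^{2L}-1\le t^{-1/2}$, and similarly for $Q^y_{ji}/Q^y_{ii}$. These are the margin bounds. Adding two of them gives $\langle x_i-x_j,y_i-y_j\rangle\ge\tau\log t$. Both differences have length at most $C\rho(t)$, which yields the distance bounds. ∎

### A.5. Proof of Theorem 3.4

Write $\kappa_i=k_{ii}$, $h_i=1-\kappa_i=|g_i|^2/2$, $f_i=1-\kappa_i^2$ and $l=\tau^2/4$.

For $t\ge t_0$ we have $e^{2L}\le1+l$, so every diagonal softmax entry is at least $1/(1+l)$. Since $l<1/e$, this implies

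$$\kappa_i-k_{ij}\ge\tau,\qquad\kappa_i-k_{ji}\ge\tau\qquad(i\ne j).\tag{16}$$

For $i\ne j$ define

$$o_{ij}=Q^x_{ij}+Q^y_{ji}=e^{-\beta\kappa_i}\big(Q^x_{ii}e^{\beta k_{ij}}+Q^y_{ii}e^{\beta k_{ji}}\big)\ge e^{-2\beta}.$$

These numbers satisfy

$$2A_{ii}=\sum_{j\ne i}o_{ij},\qquad\Pi_{ij}+\Pi_{ji}=\frac{o_{ij}+o_{ji}}2,\qquad r_i+s_i=\frac12\sum_{j\ne i}(o_{ij}-o_{ji}),$$

and

$$\kappa_i\le\kappa_j\ \Longrightarrow\ o_{ji}\le(1+l)\,o_{ij}.\tag{17}$$

**Step 1: all $\kappa_i$ become nonnegative.** By (1),

$$\dot\kappa_i=2A_{ii}f_i-\sum_{j\ne i}\big[\Pi_{ij}\langle y_i-\kappa_ix_i,y_j\rangle+\Pi_{ji}\langle x_i-\kappa_iy_i,x_j\rangle\big].$$

Suppose $\kappa_i=\min_j\kappa_j\le0$. By (16), $1-k_{ij}^2\le f_i-\tau^2$. The vector $y_i-\kappa_ix_i$ is orthogonal to $x_i$ and has length $\sqrt{f_i}$. So

$$|\langle y_i-\kappa_ix_i,y_j\rangle|\le\sqrt{f_i(f_i-\tau^2)}\le f_i-\tau^2/2 .$$

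The other inner product obeys the same bound. By (17),

$$\dot\kappa_i\ge\sum_{j\ne i}o_{ij}\big[f_i-(1+l/2)(f_i-\tau^2/2)\big]\ge\frac{\tau^2}4e^{-2\beta}.$$

The Lipschitz function $\min_i\kappa_i$ therefore increases at least at this rate, almost everywhere, while it is negative. So it is nonnegative for all $t\ge t_1$.

**Step 2: the local gaps decay.** Let $W=X-Y$. Using (1) and $\sum\lambda_i=\sum\nu_i=\langle A,k\rangle$,

$$-\frac d{dt}\sum_ih_i=\langle A,WW^\top\rangle+\langle A,k^\top-k\rangle+\sum_i(\lambda_i+\nu_i)h_i .$$

The first term is at least $\sum(r_i+s_i)h_i$ by (4). The second is nonnegative by (5). By (16),

$$\lambda_i+\nu_i\ge(r_i+s_i)\kappa_i+\tau\sum_{j\ne i}(\Pi_{ij}+\Pi_{ji}).$$

Since $h_i(1+\kappa_i)=f_i$, these bounds combine to give

$$-\frac d{dt}\sum_ih_i\ge\frac12\sum_{i<j}(o_{ij}-o_{ji})(f_i-f_j)+\frac\tau2\sum_{i<j}(o_{ij}+o_{ji})(h_i+h_j).$$

Let $t\ge t_1$, and label a pair so that $0\le\kappa_i\le\kappa_j$. Then $0\le f_i-f_j\le2h_i$. By (17), this pair contributes at least $-l\,o_{ij}h_i$ to the first term. As $l\le\tau/4$,

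$$-\frac d{dt}\sum_ih_i\ge\frac\tau4\sum_{i<j}(o_{ij}+o_{ji})(h_i+h_j)\ge\frac\tau2e^{-2\beta}\sum_ih_i .$$

Since $\sum_ih_i(t_1)\le N$, the theorem follows. ∎

### A.6. Proofs of Corollaries 3.5 and 3.6

*Corollary 3.5.* Work on the event of Theorem 3.3. In the stated regime $t\le T$, $\rho(t)=\Theta(R)$ and $\rho_0=o(R)$. Theorems 3.1(a) and 3.3 give item 1. Theorem 3.1(c) then gives item 2. The variance of each modality is $\Theta(R^2)$, so Theorem 3.2 gives items 3 and 4.

The lower bound on the halving time is Theorem 3.1(a). Since $L(T_0)\le C/T_0\le\tau^2/10$, Theorem 3.4 applies with $t_0=T_0$. It gives the upper bound and the convergence. ∎

*Corollary 3.6.* Write the noise as $\sigma n_j$, with $n_j$ independent standard Gaussian vectors. By (14),

$$|x_j-y_i|^2-|x_i-y_i|^2=2\langle x_i-x_j,y_i\rangle=O(R^2).$$

Hence

$$\frac{|x_j+\sigma n_j-y_i|^2-|x_i-y_i|^2}{2\sigma}=\langle a-b,n_j\rangle+O\big(R^2/\sigma+R|n_j|+\sigma|n_j|^2\big).$$

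The error tends to zero in probability. The leading terms are independent, identically distributed and continuous. So each index is the noisy nearest neighbor with probability tending to $1/N$.

After the translation, $|x_i-g-y_i|=o(R)$. For $j\ne i$,

$$|x_j-g-y_i|\ge|y_j-y_i|-|g_j-g|\ge cR .$$

So $x_i-g$ is the nearest neighbor of $y_i$. With probability tending to one, it remains so under noise of scale $\sigma=o(R)$. ∎
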